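# A Positivity Approach to the Consistency of the Singular Value Ratio Estimator for One-dimensional Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper makes two contributions to the consistency theorem of Liu and Zhang for the singular value ratio estimator, which recovers the common variance and the order of a Gaussian mixture from Fourier data. First, we give a short proof based on one Gaussian integral and compactness. It needs no non-degeneracy assumption and identifies exactly the search intervals and thresholds for which the estimator is consistent as the noise vanishes. Second, we show that the theorem is false in its printed generality: for an explicit two-component mixture and every permitted threshold, the estimator almost surely reports three components for all large sample sizes. After one eigenvalue constraint is added to the estimator, the same short proof gives the full conclusion under the original hypotheses.

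**Keywords:** Gaussian mixture models, model order selection, consistency, Toeplitz matrices, positive definiteness.

# 1 Introduction

The use of moments to identify a Gaussian mixture goes back to Pearson [8]. For components with an unknown common variance, Lindsay [4] subtracts a trial Gaussian variance at the level of moments and takes the first value at which the resulting Hankel matrix becomes singular. Wu and Yang [10] give a finite-sample analysis of this estimator.

The characteristic function offers an alternative to moments. Dacunha-Castelle and Gassiat [1] proposed Toeplitz matrices of trigonometric moments for order estimation. Paul, Terre and Fety [7] used the Hermitian Toeplitz matrix of the empirical characteristic function to locate the means. For known covariance, Gassiat and Naulet [2] recently obtained minimax rates for the order from the spectrum of a Toeplitz operator.

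Liu and Zhang [5] estimate the variance and the order together, by maximizing a singular value ratio (SVR). Their main theorem asserts that this estimator is consistent [5, Theorems 2.3 and 2.4]. Their argument replaces each mean by three nearby nodes and expands a determinant through the Cauchy–Binet and Vandermonde formulas. It assumes that the first-order coefficient is nonzero, and ends with a five-step perturbation analysis. A later version of their paper [6] treats the case of known variance, and we know of no other proof of the theorem.

The determinant expansion describes only trial variances near the true one [5, Lemma 6.2], whereas the estimator searches a whole interval. We will see that this gap cannot be closed, so the printed statement has to be corrected.

## 1.1 Mathematical Model and Main Contributions

Consider the mixture $\sum_{i=1}^k\pi_i\,\mathcal N(\mu_i,2v)$, with positive weights of sum one. Writing $\iota=\sqrt{-1}$, its characteristic function is

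$$Y(\omega)=e^{-v\omega^2}\sum_{i=1}^k\pi_ie^{\iota\mu_i\omega}.$$

We observe $Y(\omega_q)+W(\omega_q)$ at the frequencies $\omega_q=qh$, $-K\le q\le K$, where $h>0$. The noise $W$ is an arbitrary complex vector, and $\|W\|_\infty=\max_q|W(\omega_q)|$. For i.i.d. samples $X_1,\dots,X_n$, the noise is

$$W=Y_n-Y,\qquad Y_n(\omega)=\frac1n\sum_{j=1}^ne^{\iota\omega X_j}.\tag{1.1}$$

We always assume that $K\ge k$ and that the numbers $e^{\iota\mu_ih}$ are distinct. The latter holds in the setting of [5], where the means are distinct points of $[-\frac{\pi}{2h},\frac{\pi}{2h}]$.

Our results are the following.

- We give a short proof of [5, Theorem 2.3] in every case in which it is true, and we characterize those cases. With one added constraint on the estimator, the proof covers all the parameters allowed in [5]. The almost sure versions follow at once.
- We give a counterexample to [5, Theorems 2.1, 2.3 and 2.4] as printed. It holds for every permitted threshold and every rule for breaking ties.

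The idea that the true variance marks the boundary of positive definiteness is Lindsay's [4], in the setting of ordinary moments. The Toeplitz form of the Fourier data appears in [1, 7]. Implication (5.2) below is a case of the strict Schur product theorem [3, Section 7.5], and the compactness step is the usual one for extremum estimators [9, Section 5.2]. We prove both directly and use no result of [5].

## 1.2 Paper organization

Section 2 states the consistency results, and Section 3 presents the counterexample. Section 4 concludes. The proofs are in the Appendix, where Sections 5.1 and 5.2 contain the entire consistency argument.

# 2 Consistency of the SVR estimator

## 2.1 Notation and Preliminaries

For $u\in\mathbb R$, define the Toeplitz matrix

$$\mathbf A^W(u)=\Big(e^{u\omega_{j-m}^2}\big(Y(\omega_{j-m})+W(\omega_{j-m})\big)\Big)_{0\le j,m\le K}.$$

Let $\sigma^W(u,1)\ge\dots\ge\sigma^W(u,K+1)$ be its singular values. Reversing the columns gives the modulated Hankel matrix of [5], so these are the singular values used there. Let $\lambda^W(u)$ be the least eigenvalue of the Hermitian part $\frac12\big(\mathbf A^W(u)+\mathbf A^W(u)^*\big)$.

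Singular values of matrices and eigenvalues of Hermitian matrices depend continuously on the entries. Hence $\sigma^W(u,l)$ and $\lambda^W(u)$ are jointly continuous in $(u,W)$. We omit the superscript when $W=0$, and write $\sigma_*(\mathbf M)$ for the least nonzero singular value of $\mathbf M$.

The matrix $\mathbf A(u)$ is Hermitian with unit diagonal, and

$$\mathbf A(v)=\sum_{i=1}^k\pi_i\boldsymbol\phi_i\boldsymbol\phi_i^*,\qquad \boldsymbol\phi_i=(1,e^{\iota\mu_ih},\dots,e^{\iota\mu_iKh})^T.\tag{2.1}$$

The Vandermonde vectors $\boldsymbol\phi_i$ are linearly independent. Thus $\mathbf A(v)$ is positive semidefinite of rank $k$, and it is singular because $k\le K$.

## 2.2 The noiseless case

The signs of the eigenvalues determine $v$.

**Theorem 2.1.** *The matrix $\mathbf A(u)$ is positive definite for $u<v$ and has a negative eigenvalue for $u>v$. It is singular for only finitely many $u$ in any bounded interval.*

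We call $u$ *spurious* if $u>v$ and $\mathbf A(u)$ is singular. Let $v^*$ be the least spurious value, with $v^*=+\infty$ if there is none. Theorem 2.1 gives $v^*>v$.

**Remark 2.1.** On $(-\infty,v^*)$, the matrix $\mathbf A(u)$ is singular only at $u=v$. This contains the local rank statement [5, Lemma 6.2], without the non-degeneracy assumption [5, (2.5)].

## 2.3 Recovery of the variance and the model order

Fix a search bound $V$ and a threshold $T>0$. The *SVR estimator* [5, (2.8)] is a pair $(v^W,k^W)$ that maximizes

$$r^W(u,l)=\frac{\sigma^W(u,l)}{\sigma^W(u,l+1)}\quad\text{subject to}\quad u\in[0,V],\quad 1\le l\le K,\quad \sigma^W(u,l)>T.\tag{2.2}$$

A zero denominator gives the value $+\infty$. The *constrained SVR estimator* solves the same problem with the additional condition

$$\lambda^W(u)\ge -T/2.\tag{2.3}$$

We call either estimator *consistent* if maximizers exist for all sufficiently small $W$, and every choice of them tends to $(v,k)$ as $\|W\|_\infty\to0$. Finally, set

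$$T_*=\max\{\sigma_*(\mathbf A(u)):\ u\le V,\ u\text{ spurious}\},\qquad\max\emptyset=0.$$

**Theorem 2.2.** *Let $v\in[0,V]$, $K\ge k$ and $0<T<\sigma(v,k)$.*

*(i) The SVR estimator is consistent if and only if $T>T_*$. In particular, it is consistent for all $T\in(0,\sigma(v,k))$ if and only if $V<v^*$.*

*(ii) The constrained SVR estimator is consistent with no further hypothesis.*

For the noise (1.1), the strong law of large numbers at the $2K+1$ frequencies gives $\|W\|_\infty\to0$ almost surely. This yields the sample version.

**Theorem 2.3.** *Under the hypotheses of Theorem 2.2, the constrained SVR estimator computed from i.i.d. samples almost surely satisfies $v^W\to v$, and $k^W=k$ for all large $n$. The same holds for the SVR estimator if $T>T_*$, and in particular if $V<v^*$.*

**Remark 2.2.** The function $\lambda^W$ is nonincreasing (see Section 5.1). Condition (2.3) therefore only lowers the endpoint $V$ to a value computed from the data. It leaves the functional unchanged and introduces no new tuning parameter.

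# 3 Failure of consistency on a long search interval

This section shows that spurious values occur and can determine the output of (2.2). It is not needed for the results of Section 2.

Take $k=K=2$, equal weights and means $\pm\mu$ with $0<\mu h<\pi/4$. Put $c=\cos2\mu h\in(0,1)$ and $x=e^{(u-v)h^2}$. Expanding the $3\times3$ determinant gives

$$\det\mathbf A(u)=(1-x^2)(1-cx^2)(1-cx^4).$$

Hence $v^*=v+\frac{1}{4h^2}\ln\frac1c$ is finite, and the noiseless ratio is infinite at $v^*$ as well as at $v$. With a larger matrix, sampling noise can remove the true infinite peak and preserve a false one.

**Theorem 3.1.** *Draw i.i.d. samples from*

$$\tfrac12\mathcal N(-\mu,1)+\tfrac12\mathcal N(\mu,1),\qquad\mu=\arccos\tfrac78\approx0.505,$$

*so that $k=2$ and $v=\frac12$. Take $h=1$, $K=3$, $V=2$ and any $T\in(0,\sigma(v,2))$. Almost surely, for all large $n$, problem (2.2) has a maximizer, and every maximizer has $k^W=3$ and $v^W$ outside a fixed neighborhood of $v$.*

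**Remark 3.1.** This example meets all the hypotheses of [5, Theorems 2.1, 2.3 and 2.4]. In particular, the sum in [5, (2.5)] equals $-4\sin^2\mu\cos3\mu\ne0$. The example concerns the exact optimization (2.2), to which the consistency theorems refer. A search on a fixed grid, as in the experiments of [5], may miss a spurious peak.

# 4 Conclusion and Future Works

In Toeplitz form, the noiseless Fourier data give a Hermitian matrix that is positive definite below the true variance and indefinite above it. Together with compactness, this determines when the SVR estimator is consistent. Singular values ignore the signs of the eigenvalues, and this is why the original estimator can fail. Condition (2.3) restores the sign information. Explicit lower bounds on $v^*-v$ and finite-sample rates for the constrained estimator are not addressed here.

# 5 Appendix

## 5.1 Proof of Theorem 2.1

*Proof.* Let $u<u'$, and let $g$ be the density of $\mathcal N(0,2(u'-u))$, so that $\int e^{\iota\omega t}g(t)\,dt=e^{-(u'-u)\omega^2}$. For $\mathbf z\in\mathbb C^{K+1}$, put $\mathbf z(t)=(z_je^{-\iota jht})_{0\le j\le K}$. Integrating term by term gives

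$$\mathbf z^*\mathbf A(u)\mathbf z=\int_{\mathbb R}\mathbf z(t)^*\mathbf A(u')\mathbf z(t)\,g(t)\,dt.\tag{5.1}$$

Suppose that $\mathbf A(u')$ is positive semidefinite. The integrand is then continuous and nonnegative, so the integral is positive unless $\mathbf A(u')\mathbf z(t)=\mathbf 0$ for all $t$. The $j$-th coordinate of $\mathbf A(u')\mathbf z(t)$ is a trigonometric polynomial in which $e^{-\iota jht}$ has coefficient $z_j$, because the diagonal entries are $1$. So the integral is positive unless $\mathbf z=\mathbf 0$. We have shown that, for $u<u'$,

$$\mathbf A(u')\text{ positive semidefinite}\ \Longrightarrow\ \mathbf A(u)\text{ positive definite}.\tag{5.2}$$

By (2.1), $\mathbf A(v)$ is positive semidefinite and singular. Taking $u'=v$ in (5.2) gives positive definiteness below $v$. Taking $u=v$ shows that $\mathbf A(u')$ cannot be positive semidefinite for $u'>v$. Finally, $\det\mathbf A(u)$ is an entire function of $u$ that is nonzero for real $u<v$, so it has finitely many zeros in any bounded interval. □

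For Remark 2.2, note that (5.1) also holds for $\mathbf A^W$. Taking real parts and using $\|\mathbf z(t)\|_2=\|\mathbf z\|_2$ gives $\lambda^W(u)\ge\lambda^W(u')$.

## 5.2 Proof of Theorem 2.2

*Proof.* **Step 1: Consistency.** We treat both estimators together, assuming $T>T_*$ in case (i). Let $F^W$ be the feasible set with "$>T$" relaxed to "$\ge T$". This set is compact, and $1/r^W$ is continuous on it. For small $W$ it contains $(v,k)$, since $\sigma(v,k)>T$ and $\lambda(v)=0$. Hence $r^W$ has a maximizer on $F^W$.

Let $W_i\to0$, let $(u_i,l_i)$ be maximizers on $F^{W_i}$, and let $(u,l)$ be any accumulation point of this bounded sequence. We have

$$\frac1{r^{W_i}(u_i,l_i)}\le\frac1{r^{W_i}(v,k)}\longrightarrow\frac{\sigma(v,k+1)}{\sigma(v,k)}=0.$$

By continuity, $\sigma(u,l)\ge T$ and $\sigma(u,l+1)=0$. So $\mathbf A(u)$ is singular of rank $l$, and its nonzero eigenvalues have modulus at least $T$. Theorem 2.1 excludes $u<v$. If $u>v$, we reach a contradiction in both cases:

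- In case (i), $u$ is spurious, so $T\le\sigma_*(\mathbf A(u))\le T_*$.
- In case (ii), $\mathbf A(u)$ has a negative eigenvalue, so $\lambda(u)\le-T$. But (2.3) gives $\lambda(u)\ge-T/2$ in the limit.

Therefore $u=v$ and $l=\operatorname{rank}\mathbf A(v)=k$. Thus all maximizers on $F^W$ tend to $(v,k)$ as $W\to0$. Since $\sigma(v,k)>T$, for small $W$ they satisfy the strict inequality in (2.2), and so they are exactly the maximizers of the unrelaxed problem.

**Step 2: Necessity in (i).** If $T\le T_*$, choose a spurious $u\le V$ attaining $T_*$, and let $l=\operatorname{rank}\mathbf A(u)\in\{1,\dots,K\}$. For $W=\epsilon Y$ with $\epsilon>0$, we have $\mathbf A^W=(1+\epsilon)\mathbf A$. Then $(u,l)$ is feasible and has infinite ratio, so it is a maximizer however small $\epsilon$ is. The last assertion of (i) follows because $T_*=0$ exactly when $V<v^*$. □

## 5.3 Proof of Theorem 3.1

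*Proof.* **Step 1: A sign change of the noiseless determinant.** Put $x=e^{u-v}$. The matrix $\mathbf A(u)$ is real symmetric Toeplitz with first row $(1,a_1,a_2,a_3)$, where $a_q=x^{q^2}\cos q\mu$. Explicitly,

$$a_1=\tfrac78x,\qquad a_2=\tfrac{17}{32}x^4,\qquad a_3=\tfrac7{128}x^9.$$

In the orthonormal basis $(\mathbf e_0\pm\mathbf e_3)/\sqrt2$, $(\mathbf e_1\pm\mathbf e_2)/\sqrt2$, it is the direct sum of the blocks

$$\mathbf B_\pm=\begin{bmatrix}1\pm a_3&a_1\pm a_2\\a_1\pm a_2&1\pm a_1\end{bmatrix}.$$

At $x=1$ the total rank is two and both blocks are nonzero, so each has rank one. The nonzero eigenvalues are then the traces $2\pm\frac{119}{128}$. Hence $T<\sigma(v,2)=\frac{137}{128}<1.2$.

Let $J=[v+\ln2.8,\ v+\ln3]\subset[0,2]$. At its endpoints we have the following values.

| $x$ | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $2.8$ | $2.45$ | $32.65\ldots$ | $578.5\ldots$ |
| $3$ | $2.625$ | $43.03\ldots$ | $1076.4\ldots$ |

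The determinant $\det\mathbf B_-=(a_3-1)(a_1-1)-(a_2-a_1)^2$ is less than $578\cdot1.45-30^2<0$ at $x=2.8$. It exceeds $1075\cdot1.625-41^2>0$ at $x=3$.

At $x=2.8$ we also have $\det(\mathbf B_+-1.2\,\mathbf I)>577\cdot2.25-36^2>0$. Moreover,

$$x^{-8}\det(\mathbf B_+-1.2\,\mathbf I)=\Big(\frac{7x}{128}-\frac{0.2}{x^8}\Big)\Big(\frac{7x}8-0.2\Big)-\Big(\frac7{8x^3}+\frac{17}{32}\Big)^2$$

is increasing for $x\ge2.8$. As $\mathbf B_+-1.2\,\mathbf I$ has positive diagonal on $J$, both eigenvalues of $\mathbf B_+$ exceed $1.2$ there. The block $\mathbf B_-$ has an eigenvalue at most $1-a_3<-577$. Consequently $\sigma(u,3)>1.2>T$ on $J$, and $\det\mathbf A(u)$ has opposite signs at the endpoints of $J$.

**Step 2: The false peak survives sampling.** For the noise (1.1), $\mathbf A^W(u)$ is Hermitian, so its determinant is real. Almost surely $\mathbf A^W\to\mathbf A$ uniformly on $[0,2]$. For all large $n$, it follows that $\sigma^W(u,3)>T$ on $J$ and that $\det\mathbf A^W$ changes sign on $J$. The determinant therefore vanishes at some $u_n\in J$. The pair $(u_n,3)$ is feasible, and $r^W(u_n,3)=+\infty$.

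**Step 3: No smaller order has an infinite ratio.** We claim that, for $n\ge6$, almost surely $\operatorname{rank}\mathbf A^W(u)\ge3$ for all $u\in[0,2]$. Write $y_q=Y_n(q)$, $\rho=e^u$ and $b_q=\rho^{q^2}y_q$. The principal minors with index sets $\{0,1,2\}$ and $\{0,1,3\}$ are

$$(1-|b_1|^2)^2-|b_2-b_1^2|^2\qquad\text{and}\qquad(1-|b_1|^2)(1-|b_2|^2)-|b_3-b_1b_2|^2.$$

Let $N\subset\mathbb C^3$ be the closed set of triples $(y_1,y_2,y_3)$ for which both minors vanish at some common $\rho\in[1,e^2]$. For fixed $(y_1,y_2)$, the first minor is a polynomial in $\rho$ with constant term $1$, so it has finitely many roots. At each root in $[1,e^2]$, the vanishing of the second minor confines $y_3$ to a circle. By Fubini's theorem, $N$ has Lebesgue measure zero.

Now fix $X_7,\dots,X_n$. The map $(X_1,\dots,X_6)\mapsto(y_1,y_2,y_3)\in\mathbb C^3\cong\mathbb R^6$ is real analytic. Its Jacobian is $n^{-6}\det\big(f_m'(X_j)\big)_{1\le m,j\le6}$, where the $f_m$ are the functions $\cos qt$ and $\sin qt$ for $q=1,2,3$. The $f_m'$ are linearly independent, so the Jacobian is not identically zero. The map is thus a local diffeomorphism outside a null set, and the preimage of $N$ is null. Since the samples have a joint density, the claim follows.

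**Step 4: Conclusion.** Almost surely, for all large $n$, the maximum in (2.2) is $+\infty$ by Step 2, and it is attained only with $l=3$ by Step 3. Since $\sigma(v,3)=0$, the condition $\sigma^W(v^W,3)>T$ keeps $v^W$ outside a fixed neighborhood of $v$ for large $n$. □
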